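# The Price of a Fixed Stock of Spaces of Hypotheses in Dynamic Identification by Enumeration

Claude

*Autonomous unpublished manuscript*

## Foreword

In dynamic identification by enumeration, a generator supplies spaces of hypotheses while the data come in. This report asks what is lost if the generator must choose from finitely many spaces fixed in advance. The targets are total recursive functions, and the spaces may contain partial functions.

Suppose that $k\ge1$ changes of space suffice when spaces are generated on demand. In the worst case over all such classes, a fixed stock needs exactly $k+1$ spaces and $k$ changes on the standard ordering of the data. On arbitrary orderings it needs exactly $k+2$ spaces and $2k$ changes. Moreover, on the standard ordering, a bound on the stock and a bound on the changes that can be met separately can be met together. On arbitrary orderings this fails. The lower bounds use functions with unbounded values.

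## 1 Introduction

Identification by enumeration [Gol 1967] runs through a list of hypotheses and returns the first one that fits the data. Arnold et al. [ADF⁺ 2017] keep this learner but allow a generator to replace the list during learning. Jantke, Drefahl and Arnold [JDA 2018] admit partial functions to the lists. They show that the method then captures consistent learning, and they grade it by hierarchies $NUM^k_{part}$ and $NUM^k_{Xpart}$.

Their parameter $k$ plays three roles. The defining formula counts the spaces used for the whole class. The accompanying explanation counts the spaces used per function. Their section on benchmarking speaks of changes of space.

Behind this difference lies a design decision. A system may construct its spaces from what it observes, or it may come with a few spaces prepared by domain experts and merely switch among them. This leads to our question.

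*What does generation on demand save, compared with a fixed stock of spaces?*

If the stock contains only total functions, its spaces can be merged, and only classes in $NUM$ are learned. With partial functions, merging may fail, because one divergent hypothesis stops the search from reaching those behind it. This is the case studied here.

## 2 Characteristics of the Contribution

Write $NUM_{part}(s,t)$ for the family of classes learnable on the standard ordering with at most $s$ spaces altogether and at most $t$ changes per presentation. $NUM_{Xpart}(s,t)$ is the same for arbitrary orderings. $NUM(s,t)$ also refers to arbitrary orderings, but admits only spaces of total functions. A star removes a bound, so $s=*$ means generation on demand.

**Theorem 1.** *Let $k,s\ge1$ be integers and let $t\in\mathbb N\cup\{*\}$, where $*$ exceeds every number.*

* *(a) $NUM_{part}(*,k)\subseteq NUM_{part}(s,t)$ if and only if $s\ge k+1$ and $t\ge k$.*
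* *(b) $NUM_{Xpart}(*,k)\subseteq NUM_{Xpart}(s,t)$ if and only if $s\ge k+2$ and $t\ge 2k$.*
* *(c) $NUM(*,k)\subseteq NUM_{Xpart}(s,t)$ if and only if either $s\ge k+1$ and $t\ge k$, or $s\ge2$ and $t=*$.*

A particular class may need far fewer spaces than changes, since a generator can return to a space it has left (see Appendix A). The second theorem tells whether saving spaces must be paid for with changes.

**Theorem 2.** *Let $s\ge1$ be an integer.*

* *(a) $NUM_{part}(s,t)=NUM_{part}(s,*)\cap NUM_{part}(*,t)$ for every $t\in\mathbb N$.*
* *(b) $NUM_{part}(s,*)\cap CONS^{arb}\subseteq NUM_{Xpart}(s+1,*)$, and $s+1$ cannot be replaced by $s$.*
* *(c) For every $k\ge2$, some class in $NUM_{Xpart}(2,*)\cap NUM_{Xpart}(k+1,k)$ belongs to $NUM_{Xpart}(k,t)$ for no $t\in\mathbb N$.*

The positive statements in Theorem 2 come from Theorem 3, which builds a generator from spaces that come without any rule for choosing among them.

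The closest work is [JDA 2018]. Wiehagen's thesis [Wie 1991] and its treatment in [Köt 2014] concern enumerative learners on one numbering, with varying rules for abandoning a hypothesis. Freivalds, Kinber and Wiehagen [FKW 1995] characterize strategies that abandon only hypotheses which provably misclassify an example. They also show that full learning power requires unboundedly many alternations between provable and unprovable errors. Our notion of *settling* expresses their idea of provable misclassification. To our knowledge, none of these works compares fixed stocks with generation on demand.

## 3 Concepts of Inductive Inference

### 3.1 Notions and Notations

For recursion theory we follow [Rj 1967]. We fix a Gödel numbering $\varphi$ and bijective codings $\langle\cdots\rangle$ of tuples.

A *sample* of $f$ is a finite sequence $\pi$ of pairs $(x,f(x))$, with repetitions allowed. Juxtaposition denotes concatenation, and inclusions such as $\pi\subseteq g$ refer to the set of pairs. A *presentation* of $f$ is an infinite sequence of such pairs in which every argument occurs.

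A *segment* is a possibly empty sample with the arguments $0,1,\dots,n-1$ in this order. For segments, $\subseteq$ is the prefix relation. $[C]$ is the set of segments of members of $C$, and $\bar\pi$ is the longest segment contained in $\pi$.

A sample $\pi$ *refutes* a partial function $g$ if $g(x)$ is defined and differs from $y$ for some $(x,y)$ in $\pi$. It *decides* $g$ if it refutes $g$ or $\pi\subseteq g$. In that case one can find out effectively which alternative holds. A function refutes $g$ if one of its samples does.

### 3.2 Generators and Stocks

A *space* is a sequence $\psi=(\psi_p)_{p\in\mathbb N}$ with $\psi_p=\varphi_{h(p)}$, given by an index of the total recursive function $h$.

The space is *usable* on $\pi$ if, for some $p$, we have $\pi\subseteq\psi_p$ and $\pi$ decides all $\psi_q$ with $q<p$. This restates conditions iv and v in section 6 of [JDA 2018]. Identification by enumeration then finds the first $\psi_p\supseteq\pi$, which we call the *conjecture* of $\psi$ on $\pi$.

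The space *settles* $f$ if, for some $p$, we have $\psi_p=f$ and $f$ refutes all $\psi_q$ with $q<p$. We fix a space $\zeta$ that lists the functions of finite support. It is usable on every sample.

A *generator* for a class $C$ of total recursive functions is a partial recursive map $\gamma$ with two properties along every admitted presentation of every $f\in C$:

* for each initial part $\pi$, including the empty one, $\gamma(\pi)$ is a space usable on $\pi$;
* the outputs converge to an index of a space containing $f$.

Either only the standard presentation is admitted, or all are. The *stock* is the set of all these outputs over the whole class. A *change* is an output that differs from its predecessor. This defines the families of section 2.

Two facts follow directly.

**(F1)** If $\psi$ is usable on $\sigma$ and on $\pi\supseteq\sigma$, then $\pi$ decides the conjecture on $\sigma$. Indeed, the conjecture on $\pi$ comes no earlier in $\psi$.

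**(F2)** The final space of a generator settles the target, and its conjectures eventually equal the target. Indeed, the hypotheses before the first copy of the target eventually fail to contain the data, so usability forces them to be refuted.

From [JDA 2018] we use $NUM_{part}(*,*)=CONS$ and $NUM_{Xpart}(*,*)=CONS^{arb}$. These are the families of classes learnable consistently on the standard ordering and on arbitrary orderings, respectively.

### 3.3 Conventional Techniques

The first technique is a variant of amalgamation, which goes back to Wiehagen and to Case and Smith [CS 1983] (see [ZZ 2008]).

The *amalgam* $\mathrm{am}(\sigma;g_1,\dots,g_r)$ of a segment $\sigma$ and partial recursive *components* $g_i$ is enumerated as follows. Start with $\sigma$, dovetail the components, and copy their values. If a component is found to contradict $\sigma$ or another component, stop copying and *fill*: assign $0$ to all arguments still without a value.

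The amalgam extends $\sigma$. It is either total or equal to $\sigma\cup g_1\cup\dots\cup g_r$. Hence:

**(A)** A sample that decides a component decides the amalgam. If one component contains $\sigma$ and all other components, it equals the amalgam.

The second technique is the locking construction of Blum and Blum [BB 1975]. Let $\beta$ be a generator for $C$ on arbitrary orderings. For $\rho\in[C]$ we define a sample $\lambda(\rho)\subseteq\rho$, starting from $\lambda(\varepsilon)=\varepsilon$.

Let $\rho$ extend $\sigma$ by one pair. Check whether some sample $\pi\subseteq\rho$ of length at most $|\rho|$ satisfies $\beta(\lambda(\sigma)\pi)\ne\beta(\lambda(\sigma))$. If so, take the first one, put $\lambda(\rho)=\lambda(\sigma)\pi\rho$, and call $\rho$ a *jump*. Otherwise put $\lambda(\rho)=\lambda(\sigma)$.

**Lemma 1.** *Every $f\in C$ has finitely many jumps. After $j$ jumps, $\beta$ has made at least $j$ changes on $\lambda(\rho)$. The final value $\lambda$ satisfies $\beta(\lambda\pi)=\beta(\lambda)$ for all samples $\pi$ of $f$. The map $\rho\mapsto\beta(\lambda(\rho))$ is a generator for $C$ on the standard ordering.*

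*Proof.* Each jump adds a change. Infinitely many jumps would thus produce a presentation of $f$ on which $\beta$ does not converge. A sample $\pi$ with $\beta(\lambda\pi)\neq\beta(\lambda)$ would eventually cause another jump, so none exists. It follows that $\beta(\lambda)$ contains $f$.

At a jump, $\lambda(\rho)$ has the same pairs as $\rho$. Elsewhere $\beta(\lambda(\rho))=\beta(\lambda(\rho)\rho)$. In both cases $\beta(\lambda(\rho))$ is usable on $\rho$. ∎

## 4 From Generation on Demand to a Fixed Stock

This section proves the "if" parts of Theorem 1. We often build a stock by colouring segments and collecting the hypotheses of each colour.

**Lemma 2.** *Let partial recursive procedures, defined at least on $[C]$, assign to a segment $\sigma$ a colour or a blank, and an index of a function $h_\sigma\supseteq\sigma$. For each colour $j$ that occurs on $[C]$ there is a space $\chi^j$ with two properties.*

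* *It contains $h_\sigma$ for all $\sigma\in[C]$ of colour $j$.*
* *It is usable on $\pi$ whenever $\bar\pi\in[C]$ has colour $j$, $\pi\subseteq h_{\bar\pi}$, and $\pi$ decides $h_\sigma$ for all $\sigma\subseteq\bar\pi$ of colour $j$.*

*Proof.* Enumerate the segments on all of whose prefixes the procedures converge, putting prefixes before their extensions. List $h_\sigma$ for those of colour $j$, repeating the first entry while waiting for further ones.

A segment $\sigma$ listed before $\bar\pi$ is a prefix of $\bar\pi$ or is incomparable with it. In the first case $\pi$ decides $h_\sigma$ by assumption. In the second case $\pi$ refutes it. ∎

### 4.1 The Standard Ordering

Let $\delta$ be a generator that uses at most $m$ different spaces on each single function. Give $\sigma$ the colour $j$ if $\delta(\sigma)$ is the $j$-th different space to appear along $\sigma$. Let $h_\sigma$ be the conjecture of $\delta(\sigma)$ on $\sigma$.

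If $\sigma\subseteq\rho\in[C]$ have the same colour, then $\delta(\sigma)=\delta(\rho)$, and $\rho$ decides $h_\sigma$ by (F1). By Lemma 2 and (F2), choosing $\chi^j$ on segments of colour $j$ is a generator. It has at most $m$ spaces and changes only where $\delta$ does. In particular,

$$NUM_{part}(*,k)\subseteq NUM_{part}(k+1,k)\qquad(k\ge0).$$

### 4.2 Arbitrary Orderings

Let $\beta$ be a generator with at most $k$ changes on arbitrary orderings, and take $\lambda$ from Lemma 1. The only *0-anchor* is $\varepsilon$. For $j\ge1$, a *$j$-anchor* is a segment on which the construction of $\lambda$ converges and makes its $j$-th jump. The $j$-anchors are recursively enumerable and pairwise incomparable.

For each $j\le k$ that has anchors, let $\chi^j$ list all functions

$$\mathrm{am}\big(\alpha;\ \beta(\lambda(\alpha))_p\big),\qquad \alpha\text{ a }j\text{-anchor},\ p\in\mathbb N,$$

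with $p$ increasing for each fixed $\alpha$. For $\alpha\notin[C]$, a component whose index is never computed counts as nowhere defined.

On input $\pi$, let $\alpha$ be the last anchor among the prefixes of $\bar\pi$, say a $j$-anchor. Test whether

$$\beta(\lambda(\alpha)\pi')=\beta(\lambda(\alpha))\quad\text{for every initial part }\pi'\text{ of }\pi .$$

Output $\chi^j$ if the test succeeds, and $\zeta$ otherwise.

If the test succeeds, $\beta(\lambda(\alpha))$ is usable on $\pi$. By (A), so is the list of amalgams belonging to $\alpha$. The amalgams of the other $j$-anchors are refuted by $\alpha\subseteq\pi$. Thus $\chi^j$ is usable on $\pi$. For the last anchor of the target the test always succeeds, and $\chi^j$ contains the target.

Along a presentation, $j$ never decreases. For fixed $j$, a failed test stays failed. For $j=k$ the test cannot fail, because $\beta$ has used up its changes on $\lambda(\alpha)$. Up to repetitions, the outputs therefore form a subsequence of

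$$\chi^0,\ \zeta,\ \chi^1,\ \zeta,\ \dots,\ \zeta,\ \chi^k .$$

This proves $NUM_{Xpart}(*,k)\subseteq NUM_{Xpart}(k+2,2k)$.

### 4.3 Spaces of Total Functions

Let $\delta$ witness $C\in NUM(*,k)$. We run it on the standard ordering only.

For the first simulation, the 0-anchor is $\varepsilon$, and a $j$-anchor is a segment at which $\delta$ makes its $j$-th change. Let $\chi^j$ list $\mathrm{am}(\alpha;g)$ for all $j$-anchors $\alpha$ and all $g$ from $\delta(\alpha)$ or $\zeta$. On $\pi$, output $\chi^j$ if the last anchor $\alpha\subseteq\bar\pi$ is a $j$-anchor.

The amalgams of $\alpha$ are total, and one of them contains $\pi$. Those of the other $j$-anchors are refuted. The final space contains the target. Hence $C\in NUM_{Xpart}(k+1,k)$.

For the second simulation, apply Lemma 2 with a single colour, taking for $h_\sigma$ the conjecture of $\delta(\sigma)$ on $\sigma$. This function is total for $\sigma\in[C]$. Output $\chi^1$ if $\pi\subseteq h_{\bar\pi}$, and $\zeta$ otherwise. By (F2) the outputs converge to $\chi^1$, which contains the target.

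Hence $C\in NUM_{Xpart}(2,*)$. On the standard ordering $\zeta$ is never used, so also $C\in NUM_{part}(1,0)$.

## 5 Saving Spaces without Additional Changes

We say that spaces $\psi^1,\dots,\psi^m$ *cover* $C$ if every $f\in C$ is settled by one of them. No method of finding the right one is assumed.

**Theorem 3.** *Let $\psi^1,\dots,\psi^m$ cover $C$.*

* *(a) Suppose that on each $\sigma\in[C]$ some $\psi^j$ is usable. For every generator $\delta$ for $C$ on the standard ordering, there is one with at most $m$ spaces that changes only where $\delta$ changes.*
* *(b) Without the usability assumption, the same holds with $m+1$ spaces.*
* *(c) If $C\in CONS^{arb}$, then $C\in NUM_{Xpart}(m+1,*)$.*

The difficulty is that a space can be reused only when its old hypotheses no longer obstruct the search. We amalgamate the conjectures of $\delta$ with hypotheses from the covering spaces, so that an obstruction forces those spaces to be obstructed too. The more obstructions there are, the more covering spaces we bring in. This keeps the number of obstructions below $m$.

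### 5.1 The Hypotheses

Fix $\delta$, and let $g_\sigma$ be the conjecture of $\delta(\sigma)$ on $\sigma$. The prefixes of a segment or function fall into *phases*, the maximal intervals on which $\delta$ is constant. The phases before that of $\rho$ are *past* at $\rho$.

The *pointer* $p_j(\sigma)$ is the least $p$ such that $p=|\sigma|$ or $\sigma$ is not seen to refute $\psi^j_p$ within $|\sigma|$ steps. Along $f$, it converges to the least $p$ with $\psi^j_p\subseteq f$ if there is one. Otherwise it tends to infinity.

We define amalgams $h_\sigma$ by recursion on $|\sigma|$. Call $h_\tau$ *dead* at $\rho$ if $\rho$ refutes it or its enumeration ever fills. This property is recursively enumerable and persists when $\rho$ is extended. A past phase is dead if all its $h_\tau$ are dead, and *alive* otherwise.

1. Let $a(\sigma)$ be the number of past phases that are not seen to be dead at $\sigma$ when each of their amalgams is run for $|\sigma|$ steps.
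2. Let $T(\sigma)$ consist of the $\min(a(\sigma)+1,m)$ numbers $j$ with the smallest pointers $p_j(\sigma)$, with ties broken by $j$.
3. Let $h_\sigma$ be the amalgam of $\sigma$ with the components $g_\sigma$ and $\psi^j_{p_j(\sigma)}$ for $j\in T(\sigma)$.
4. Give this amalgam one more reason to fill. It fills on finding a segment $\rho\supset\sigma$, within the part enumerated so far, such that $\delta(\rho)$ is defined and differs from $\delta(\sigma)$.

Rule 4 does not affect the first assertion of (A). An index of $h_\sigma$ is partial recursive in $\sigma$ and is defined on $[C]$.

**Claim 1.** *Let $\tau\subseteq\rho\in[C]$. If both lie in one phase, $\rho$ decides $h_\tau$. If $\tau$ lies in a past phase and $\rho$ decides a component of $h_\tau$, then $h_\tau$ is dead at $\rho$.*

The first statement follows from (F1) and (A). In the second, $\rho$ decides $h_\tau$ by (A). If $\rho$ does not refute it, then $\rho\subseteq h_\tau$. Since $\delta$ changes between $\tau$ and $\rho$, rule 4 ensures that $h_\tau$ fills.

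**Claim 2.** *If $r\ge1$ past phases are alive at $\rho\in[C]$, there is a $\tau$ in a past phase such that $h_\tau$ is not dead at $\rho$ and $|T(\tau)|\ge\min(r,m)$. No space $\psi^j$ with $j\in T(\tau)$ is usable on $\rho$.*

Choose $\tau$ in the latest of these phases so that $h_\tau$ is not dead. The other $r-1$ phases were past and alive at $\tau$, so $a(\tau)\ge r-1$. For $j\in T(\tau)$, Claim 1 shows that $\rho$ does not decide $\psi^j_{p_j(\tau)}$. All earlier members of $\psi^j$ are refuted by $\tau$. Hence $\psi^j$ is not usable on $\rho$.

**Claim 3.** *Along any $f\in C$, at most $m-1$ past phases stay alive forever, and $h_\sigma=f$ for almost all $\sigma\subset f$.*

Let $r$ be the number of these phases. Only finitely many segments precede the final phase, so $a(\sigma)=r$ for all long $\sigma\subset f$.

Suppose $r\ge1$. Apply Claim 2 at a segment in the final phase so long that no hypothesis of a past phase dies later. For $j\in T(\tau)$, Claim 1 shows that no long segment of $f$ decides $\psi^j_{p_j(\tau)}$. This hypothesis is therefore a proper subfunction of $f$. Consequently $p_j$ converges, but $\psi^j$ does not settle $f$.

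Some space does settle $f$, and its pointer converges too. Thus at least $\min(r,m)+1$ of the $m$ pointers converge, and this also holds for $r=0$. It follows that $r\le m-1$ and that at least $r+1$ pointers converge.

The other pointers tend to infinity. For long $\sigma$, the set $T(\sigma)$ therefore selects only pointers that have reached their limits. All components of $h_\sigma$ are then subfunctions of $f$, and $g_\sigma=f$ by (F2). Since $\delta$ makes no further change on $f$, the amalgam never fills. Hence $h_\sigma=f$.

### 5.2 The Colours

**Proof of Theorem 3(a) and (b).** Under the assumption of (a), Claim 2 shows that at most $m-1$ past phases are alive at any $\rho\in[C]$. At the first segment of each phase, search for a colour in $\{1,\dots,m\}$ all of whose past phases are dead. The search succeeds. Give this colour to the whole phase.

Let $\sigma\subseteq\rho\in[C]$ have the same colour. Either they lie in one phase or $h_\sigma$ is dead at $\rho$. In both cases $\rho$ decides $h_\sigma$. By Lemma 2 and Claim 3, choosing the space of the current colour is the required generator.

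For (b), add $\zeta$ to the covering spaces and apply (a). ∎

**Proof of Theorem 3(c).** Take a generator $\beta$ on arbitrary orderings. Carry out section 5.1 for the generator $\delta(\rho)=\beta(\lambda(\rho))$ of Lemma 1.

This time a phase starts blank. At each segment $\rho$ of a phase that is still blank, check for $|\rho|$ steps whether some colour in $\{1,\dots,m\}$ has only dead past phases. If so, give that colour to $\rho$ and to the rest of the phase. By Claim 3, the final phase of every target receives a colour. Take the spaces $\chi^j$ from Lemma 2.

On input $\pi$, put $\rho=\bar\pi$. Output $\zeta$ if $\rho$ is blank or $\beta(\lambda(\rho)\pi)\ne\delta(\rho)$.

Otherwise let $j$ be the colour of $\rho$. Now $\delta(\rho)$ is usable on $\pi$. By (F1) and (A), $\pi$ decides $h_\sigma$ for all $\sigma\subseteq\rho$ in the current phase. The past hypotheses of colour $j$ are dead, so $\pi$ decides them too. In particular, we can test whether $\pi\subseteq h_\rho$. Output $\chi^j$ if so, and $\zeta$ if not.

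Lemma 2 gives usability. By Lemma 1 and Claim 3, all tests succeed once $\rho$ is long enough. The outputs then stay at one space, and this space contains the target. ∎

## 6 Benchmarking

The lower bounds rest on two benchmark classes. As in [BB 1975], [CS 1983] and [JDA 2018], their members carry programs for parts of themselves.

### 6.1 Benchmark Classes

**The class $D_k$.** For each finite sequence $c_1,\dots,c_j$, define the *region*

$$R_{c_1\dots c_j}=\{\langle c_1,\langle c_2,\dots\langle c_j,x\rangle\dots\rangle\rangle : x\in\mathbb N\}.$$

The empty sequence has region $\mathbb N$. Each region is partitioned into infinitely many infinite subregions.

A *history* of length $j$ is a sequence $H$ of triples $(c_1,F_1,e_1),\dots,(c_j,F_j,e_j)$, where the $F_i$ are finite sets. Write $R_{H,c}$ for $R_{c_1\dots c_jc}$. Starting from $b_\varepsilon(x)=\langle\varepsilon,0,0\rangle$, define partial recursive functions by

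$$u_{H,c}(x)=\begin{cases}\langle H,1,\varphi_c(x)\rangle&\text{if }x\in R_{H,c},\\ b_H(x)&\text{otherwise,}\end{cases}$$

and, for $H'=H(c,F,e)$,

$$b_{H'}(x)=\begin{cases}\langle H',0,\varphi_e(x)\rangle&\text{if }x\in R_{H,c}\setminus F,\\ u_{H,c}(x)&\text{otherwise.}\end{cases}$$

The first entry of a value is its *label*. Call $H$ *valid* if $b_G$ is total for every prefix $G$ of $H$, including $H$ itself. The class $D_k$ consists of

* all $b_H$ with $H$ valid and of length at most $k$;
* all total $u_{H,c}$ with $H$ valid and of length less than $k$.

**The class $W_k$.** The graph of a member consists of consecutive nonempty blocks $0,\dots,j$, where $j\le k$ and the last block is infinite. Block $i$ has a program $e_i$ for a total function, and $e_0$ is a fixed program for the zero function. All values in block $i$ have the form $\langle i,e_i,v\rangle$. In the last block, $v=\varphi_{e_j}(x)$ at almost all arguments $x$. The class $W_k$ contains all such functions.

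### 6.2 Benchmarking Carried Out

#### Proof of $D_k\in NUM_{Xpart}(*,k)$

The labels of a target are prefixes of its history. On input $\pi$, let $H$ be the longest label seen, with $H=\varepsilon$ initially. Generate the space

$$b_H,\ u_{H,0},\ u_{H,1},\ u_{H,2},\ \dots$$

There are at most $k$ changes, and the final space contains the target.

If the target is $b_H$, usability is clear. Otherwise the construction of the target passes through some $u_{H,c}$. Later steps overwrite values only by values with longer labels, so $\pi\subseteq u_{H,c}$.

If $\pi$ has no argument in $R_{H,c}$, then $\pi\subseteq b_H$. If it has one, the value there has the form $\langle H,1,v\rangle$. This value refutes $b_H$ and every $u_{H,c'}$ with $c'\ne c$. In either case the space is usable. ∎

#### Proof that a finite stock for $D_k$ requires $k+2$ spaces and $2k$ changes

Let $k\ge1$, and let $\gamma$ be a generator for $D_k$ on arbitrary orderings with a finite stock. We extend one sample in $k$ rounds. A round starts with a valid history $H$ of length less than $k$ and a sample $\pi\subseteq b_H$. Initially both are empty.

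*Step 1: obstructing the current space.* For each $c$, the following process defines a partial function $\theta_c$. Write $R=R_{H,c}$. Let $u$ be $\langle H,1,\theta_c(x)\rangle$ on $R$ and $b_H$ elsewhere. Start with $\pi_0=\pi$. Stage $i$ proceeds as follows.

1. Compute the conjecture $g$ of $\gamma(\pi_i)$ on $\pi_i$.
2. Search for an $x\notin\operatorname{dom}\pi_i$ such that $g(x)$ is defined and either $x\in R$ or $g(x)\ne b_H(x)$.
3. If $x\in R$, define $\theta_c(x)$ so that $u(x)\ne g(x)$.
4. If $i\in R$ and $\theta_c(i)$ is still undefined, set it to $0$.
5. Append $(x,u(x))$ and $(i,u(i))$ to obtain $\pi_{i+1}$.

By the s-m-n theorem and the recursion theorem, $\varphi_c=\theta_c$ for infinitely many $c$. Fix one for which $R$ is disjoint from $\operatorname{dom}\pi$. Then $u=u_{H,c}$.

Every $\pi_i$ is a sample of a member of $D_k$: extend $H$ by $(c,\operatorname{dom}\pi_i,e)$ with $\varphi_e$ total. So item 1 always terminates. If all stages ended, they would present a total function $u_{H,c}\in D_k$ on which infinitely many conjectures are wrong. This contradicts (F2).

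Hence some search in item 2 never ends. Let $\pi'$ be the sample at that stage, let $\psi=\gamma(\pi')$, and put $E=R\setminus\operatorname{dom}\pi'$. The conjecture $g$ contains $\pi'$ and is undefined on the infinite set $E$. Outside $R$, it agrees with $b_H$ wherever it is defined.

*Step 2: sorting the stock.* Call a space in the stock *rich* if each of its hypotheses not refuted by $\pi'$ is defined on infinitely many points of $E$. The space $\psi$ is not rich.

We build a total recursive function $d$, using the finite list of rich spaces as a constant. Treat their hypotheses one after another. For each, wait until it is refuted by $\pi'$ or converges at some $x\in E$ where $d$ is still undefined. One of the two happens. In the second case, let $d(x)$ differ from the third entry of the value found. In either case, then set $d$ to $0$ at the least argument still without a value. If there is no rich space, take $d=0$.

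For every index $e$ of $d$, the history $H'=H(c,\operatorname{dom}\pi',e)$ is valid and $\pi'\subseteq b_{H'}$. By construction, no rich space contains $b_{H'}$.

*Step 3: forcing two changes.* In each non-rich space $\chi$ of the stock, fix a hypothesis $\chi_{q(\chi)}$ that is not refuted by $\pi'$ and is defined on only finitely many points of $E$. As the stock is finite, some $x\in E$ lies outside the domains of all these hypotheses.

Only finitely many values $\chi_q(x)$ occur with $\chi$ non-rich and $q<q(\chi)$. Choose the index $e$ of $d$ so that $b_{H'}(x)=\langle H',0,d(x)\rangle$ differs from all of them. Put $\pi''=\pi'(x,b_{H'}(x))$.

A non-rich space $\chi$ is not usable on $\pi''$, since $\chi_{q(\chi)}$ is undecided and no earlier hypothesis contains $\pi''$. Hence $\gamma$ must change from $\psi$ to a rich space.

This rich space does not contain $b_{H'}$. Continue presenting $b_{H'}$ until, at a sample $\pi'''$, the generator outputs a space that does. This is a second change. The round ends with $H'$ and $\pi'''$.

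*Counting.* The $k$ rounds force $2k$ changes on a single presentation.

Every sample from $\pi''$ on, including those of later rounds, agrees with $b_H$ outside $R$ and contains $\pi'$ and the argument $x\in E$. It therefore leaves $g$ undecided, and $\psi$ is never usable again. So each round permanently excludes a different space. The last round then uses two further spaces, $\gamma(\pi'')$ and $\gamma(\pi''')$. This makes $k+2$. ∎

#### Proof of $W_k\in NUM(*,k)$

Let $i$ be the largest block number seen, with $i=0$ initially. Generate the space of all finite variants of $x\mapsto\langle i,e_i,\varphi_{e_i}(x)\rangle$. It consists of total functions and is usable on every sample. There are at most $k$ changes, and the final space contains the target. ∎

#### Proof that any bound on the changes forces $k+1$ spaces on one presentation from $W_k$

Let $\gamma$ be a generator for $W_k$ on arbitrary orderings with at most $t\in\mathbb N$ changes. We construct samples $\pi_0,\dots,\pi_k$, each extending the previous one, such that the spaces $\psi^i=\gamma(\pi_i)$ are pairwise different. The pairs of $\pi_i$ will form a segment $\rho_i$ that ends in block $i$. Start with $\pi_{-1}=\rho_{-1}=\varepsilon$.

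Given $e_i$, let $V_i$ be the set of members of $W_k$ that continue $\rho_{i-1}$ by one infinite block $i$ with program $e_i$. Among their samples that begin with $\pi_{i-1}$, choose one on which $\gamma$ makes the most changes. Extend it to a sample $\pi_i$ of the same function whose pairs form a segment $\rho_i\supsetneq\rho_{i-1}$.

No extension of $\pi_i$ by data of a member of $V_i$ causes a change. This has two consequences.

1. The space $\psi^i$ contains a member of $V_i$.
2. Every $\psi^i_p$ not refuted by $\rho_i$ is defined at all $x\ge|\rho_i|$.

To see the second, suppose that $\psi^i_p(x)$ is undefined. Choose $v$ so that $\langle i,e_i,v\rangle$ differs from all defined values $\psi^i_q(x)$ with $q<p$. Appending $(x,\langle i,e_i,v\rangle)$ to $\pi_i$ gives a sample of a member of $V_i$ on which $\psi^i$ is not usable. This is a contradiction.

If $i<k$, let $e_{i+1}$ be a program for the following function $d$. On $x=\langle l,p,n\rangle\ge|\rho_i|$ with $l\le i$, wait until $\rho_i$ is seen to refute $\psi^l_p$ or $\psi^l_p(x)$ converges. In the latter case, let $d(x)$ differ from the third entry of that value. In all other cases put $d(x)=0$.

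By consequence 2, $d$ is total. Every member of $V_{i+1}$ extends $\rho_i$ and follows $d$ in its third entry almost everywhere. It therefore occurs in none of $\psi^0,\dots,\psi^i$. By consequence 1, $\psi^{i+1}$ is a new space. ∎

### 6.3 Completion of the Proofs

**Theorem 1.** The "if" parts were proved in section 4. The class $D_k$ gives the "only if" part of (b).

For (a), note that $D_k\in NUM_{part}(*,k)\cap CONS^{arb}$. Suppose that $D_k\in NUM_{part}(s,t)$ with $s\le k$ or $t\le k-1$. Using section 4.1 in the second case, we get $D_k\in NUM_{part}(k,*)$. By (F2), $k$ spaces cover $D_k$. Theorem 3(c) then gives a stock of $k+1$ spaces on arbitrary orderings, which is impossible.

For (c), suppose that $W_k\in NUM_{Xpart}(s,t)$. If $t$ is finite, one presentation meets $k+1$ spaces, so $s\ge k+1$ and $t\ge k$. If $t=*$, we still need $s\ge2$, since a generator with one space makes no changes. ∎

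**Theorem 2.** The stock of a generator on the standard ordering covers the class by (F2), and one of its spaces is usable on each segment of the class. Theorem 3(a), applied to a generator with at most $t$ changes, therefore gives the nontrivial inclusion in (a). Theorem 3(c) gives the inclusion in (b).

For $s\ge2$, the class $D_{s-1}$ shows that (b) is sharp. For $s=1$, the class $W_1$ does so, because it lies in $NUM_{part}(1,0)$ by section 4.3. Finally, $W_k$ witnesses (c), by sections 4.3 and 6.2. ∎

## 7 Summary & Conclusions

### 7.1 Theory

On the standard ordering, counting spaces per class and counting them per function define the same family $NUM^k_{part}$, by section 4.1. Theorem 3 describes this family without a generator. It consists of the classes in $CONS$ that are covered by $k+1$ spaces of which at least one is usable on each segment of the class.

On arbitrary orderings, the two counts differ for every $k\ge1$, as $D_k$ shows. By section 4.1 and Theorem 2(b), they differ by at most one space.

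The lower bounds use single function values to carry whole programs. Whether the factor two in Theorem 1(b) persists for functions with a fixed finite range is left open.

### 7.2 Practice

When observations arrive in the standard order, generating spaces on demand saves no changes. When they arrive in any order, one observation may both disable the current space and describe its successor. A generator can use that description at once. A fixed stock may first have to fall back on a space that fits the data without containing the target, and change a second time later.

## Appendix A: Two Spaces and $k$ Changes

The two bounds in Theorem 2(a) measure different things. For $k\ge1$ we exhibit a class

$$A_k\in NUM_{part}(2,k)\setminus NUM_{part}(*,k-1).$$

A member of $A_k$ consists of nonempty blocks $0,\dots,j$, where $j\le k$ and the last block is infinite. Block $i$ has an arbitrary program $e_i$ and values $\langle i,e_i,v\rangle$. Here $v=0$ at the first argument of the block and at odd arguments. At its other arguments $x$, the value $\varphi_{e_i}(x)$ must be defined and equal to $v$.

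**Upper bound.** For a segment $\sigma$ with last value $\langle i,e,v\rangle$, let $w_\sigma$ continue $\sigma$ by $\langle i,e,0\rangle$ at odd $x$ and by $\langle i,e,\varphi_e(x)\rangle$ at even $x$.

A generator starts with the space of all $w_\sigma$ with $|\sigma|=1$. Whenever a segment $\sigma$ opens a later block, it changes to the singleton space of $w_\sigma$. This takes at most $k$ changes.

The single space of all $w_\sigma$ covers $A_k$. Indeed, $w_\sigma$ equals the target if $\sigma$ is a segment of the target ending in its last block. Otherwise $w_\sigma$ is refuted on $\sigma$ or at a large odd argument. Theorem 3(b) gives $A_k\in NUM_{part}(2,k)$.

**Lower bound.** Let $\gamma$ be any generator for $A_k$, and let $\sigma$ consist of blocks $0,\dots,i-1$, where $i<k$. By the recursion theorem, choose a program $e$ that acts as follows.

It appends $\langle i,e,0\rangle$ to $\sigma$ and records the resulting space $\psi$. It then extends block $i$ for as long as $\gamma$ outputs $\psi$. At odd arguments it appends the prescribed value. At an even argument $x$, it waits for the value of the current conjecture at $x$, and defines $\varphi_e(x)$ so that the appended value differs from it. All these segments lie in $[A_k]$, since another block may follow.

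By (F2), the block cannot grow forever. So either $\gamma$ changes, or the wait at some $x$ never ends. In the latter case $\psi$ is unusable on every extension, and the first value of block $i+1$ forces a change.

In both cases a change occurs after the first value of block $i$ and no later than the first value of block $i+1$. Repeating this for $i=0,\dots,k-1$ forces $k$ changes. ∎
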